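# How Much Can an Adaptive Matrix Gain over the Sign Function? Exact Limits for Step-Budgeted Attacks on Smooth Concave Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** I-FGSM and MI-FGSM take $T$ steps of size $\epsilon/T$, so their iterates travel an $l_\infty$ distance of at most $\epsilon$. AdaMI replaces their sign function with a momentum-based adaptive matrix. We determine how much any such replacement can gain when the travel distance is $\tau\epsilon$. The results are worst-case over smooth concave losses, and they are exact in the limit of high dimension and small steps. The largest fraction of the optimal loss increase that can be guaranteed from local information is the root $\rho$ of $2\ln\frac1{1-\rho}-\rho=\tau$, which is $0.536\ldots$ for $\tau=1$. This limit applies to randomized attacks with any number of iterations, derivatives of all orders and an arbitrary final output. It is attained by a Frank–Wolfe iteration, whose diagonal matrix stores no past gradients. We also find the guarantee of PGD for every $\tau$; it equals $1/2$ for $\tau=1$. AdaMI with damped momentum has the same guarantee as PGD, up to terms that vanish with its stabilizing constant. In this worst-case sense, PGD with 19% longer steps matches every local attack.

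## I. Introduction

Neural networks can be misled by adversarial examples (AEs), which are usually generated by maximizing a loss over a small $l_\infty$ ball. The gradient-based I-FGSM [1] and PGD [2] follow the sign of the gradient. MI-FGSM [3] follows the sign of a momentum, and VMI-FGSM [4] also uses gradients sampled around the iterate. The standard protocol for transfer attacks uses $T$ steps of size $\epsilon/T$. A larger $T$ therefore refines the path without allowing it to become longer.

Tao et al. [5] view the sign function as a diagonal matrix built from the current gradient. Their attack AdaMI builds the matrix from past momentum vectors instead. They state an $O(1/\sqrt T)$ rate for concave losses and report that the loss grows faster than under MI-FGSM. Later work treats decreasing coordinate-wise step-sizes [6].

A change of matrix alters both the direction of the steps and their length, and a convergence rate does not separate the two effects. *What does the sign function guarantee for a given total length? Does the momentum-based matrix guarantee more? What is the best that any matrix, momentum or higher-order rule can do?*

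Existing lower bounds do not answer these questions. Counterexamples to the convergence of sign methods use nonsmooth functions [7], [8], and those for Adam in [9], [10] use changing losses. Oracle complexity counts queries [11]. In that model, the Frank–Wolfe method [12] is optimal up to a logarithm for smooth problems on high-dimensional boxes [13]. Bounds for ball optimization oracles [14] also count queries, and leave the movement between them free. Nested convex body chasing [15] does charge for movement, but it studies competitive ratios up to constant or logarithmic factors. The differences between the attacks above lie in the constants, so an exact bound is needed.

Our contributions, all for smooth concave losses in high dimension, are as follows.

- We find the worst-case guarantee $\rho_{\rm sgn}(\tau)$ of small-step PGD with total step length $\tau\epsilon$. No momentum schedule in MI-FGSM improves it. With damped momentum, small steps and a small stabilizing constant, AdaMI has the same guarantee.
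- We prove that no attack using local information can guarantee more than an explicit function $\rho(\tau)$, up to a vanishing error. This is our main result. It also allows random neighborhood sampling as in VMI-FGSM.
- We show that a Frank–Wolfe iteration with small steps attains $\rho(\tau)>\rho_{\rm sgn}(\tau)$ for all $\tau$ simultaneously. Frank–Wolfe attacks are due to Chen et al. [16]. To our knowledge, their exact optimality is new.

## II. Optimization Problems

We place the clean example at the origin and consider

$$\max_{x\in Q}J(x),\qquad Q=[-\epsilon,\epsilon]^d .$$

Let $x^*$ be a maximizer. We write $x^{(i)}$ for the $i$-th coordinate of $x$.

**Assumption 1.** The loss $J:\mathbb R^d\to\mathbb R$ is concave and differentiable, with $\|\nabla J(x)-\nabla J(y)\|_1\le L\|x-y\|_\infty$. Moreover $\|\nabla J\|_1\le G$ on $Q$, and $\Delta:=J(x^*)-J(0)>0$.

Concavity and bounded gradients are the assumptions of [5]. We add smoothness because sign methods can stall without it [7]. All losses below satisfy Assumption 1. The **gain** of a point is

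$$R(x)=\frac{J(x)-J(0)}{\Delta}.$$

Two functions of $\tau>0$ will appear. The first is

$$\rho_{\rm sgn}(\tau)=\begin{cases}\tau/(1+\tau),&\tau\le1,\\ 1-\frac12e^{-(\tau-1)/2},&\tau\ge1.\end{cases}$$

The second is $\rho(\tau)=\Lambda^{-1}(\tau)$, where

$$\Lambda(r)=\int_0^r\frac{1+z}{1-z}\,dz=2\ln\frac1{1-r}-r,\qquad 0\le r<1 .$$

Throughout, $C_\tau$ denotes a constant that depends only on $\tau$.

## III. Optimization-based Attacks

All attacks start from $x_0=0$. Let $u(x)=\nabla J(x)/\|\nabla J(x)\|_1$, with $u(x)=0$ where the gradient vanishes. The momentum is $g_{t+1}=\mu_tg_t+u(x_t)$, where $g_0=0$ and $\mu_t\ge0$. MI-FGSM is

$$x_{t+1}=P_Q\big(x_t+\alpha_t\,\mathrm{sign}(g_{t+1})\big).$$

The case $\mu_t=0$ is PGD without a random start. If also $\alpha_t=\epsilon/T$, it is I-FGSM. AdaMI [5] is, element-wise and with $v_0=0$,

$$v_{t+1}=\beta v_t+(1-\beta)g_{t+1}^2,\qquad x_{t+1}=P_Q\Big(x_t+\alpha_t\frac{g_{t+1}}{\sqrt{v_{t+1}+\delta}}\Big).$$

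Our main lower bound concerns a much larger class.

**Definition 1.** An *attack with budget $\tau$* is a possibly randomized procedure that, on every loss, generates finitely many iterates $x_0=0,x_1,\dots,x_T\in Q$ with

$$\sum_{t<T}\|x_{t+1}-x_t\|_\infty\le\tau\epsilon ,$$

and then returns an arbitrary point $\hat x\in Q$. It has *access* $(\sigma,n,A)$ if it observes $J$ only on the $l_\infty$ balls of radius $\sigma\epsilon$ around

- each iterate $x_t$, and
- at most $n$ sampled points $x_t+\xi_j$, where $\xi_1,\dots,\xi_n$ are independent and uniform on $[-A\epsilon,A\epsilon]^d$.

There is no bound on $T$, and the final move to $\hat x$ is free. An attack that uses derivatives of any order at its iterates has access $(\sigma,0,0)$ for every $\sigma>0$. This includes AdaGrad, AdaMI and full-matrix methods, if they are stopped before the budget is exceeded. The sampled points cover VMI-FGSM and its adaptive version in [5].

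## IV. The Connection between AdaMI and PGD

We first determine what the sign function guarantees.

**Theorem 1.** *Let $\tau>0$.*

*(a) If $0<\alpha_t\le\epsilon$ and $\sum_{t<T}\alpha_t=\tau\epsilon$, then on every loss PGD satisfies*

$$R(x_T)\ge\rho_{\rm sgn}(\tau)-\frac{L}{2\Delta}\sum_{t<T}\alpha_t^2 .$$

*(b) For every $d$ there is a $C^\infty$ loss with the following property. For all $T$, all $\mu_t\ge0$ and all positive step-sizes with $\sum_{t<T}\alpha_t\le\tau\epsilon$, every convex combination $\hat x$ of the MI-FGSM iterates satisfies*

$$R(\hat x)\le\rho_{\rm sgn}(\tau)+C_\tau/d .$$

Thus, for large $T$ and $d$, I-FGSM guarantees one half of the optimal increase and no more. The momentum-based matrix leads to the same curve.

**Theorem 2.** *Fix $\tau>0$, $\beta\in[0,1)$, $\delta>0$ and a sequence $\mu_t\ge0$ with a limit in $[0,1)$. Run AdaMI with positive step-sizes such that $\sum_{t<T}\alpha_t=\tau\epsilon$, and let $\max_t\alpha_t\to0$.*

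*(a) On every loss, $\liminf R(x_T)\ge\rho_{\rm sgn}(\tau)-\tau\epsilon Gd\sqrt\delta/\Delta$.*

*(b) There is a $C^\infty$ loss on which all convex combinations $\hat x$ of the iterates satisfy*

$$\limsup R(\hat x)\le\rho_{\rm sgn}(\tau)+C_\tau\big(1/d+\delta^{1/6}\big).$$

Some remarks help to read these statements.

- Theorem 2 covers the geometrically decaying momentum and the inverse-square-root step-sizes of [5]. Part (b) covers the averaged iterate used there. The experiments of [5] have $d=150528$ and $\delta=10^{-20}$, so $d\sqrt\delta\approx1.5\cdot10^{-5}$.
- Undamped momentum can do worse than PGD. Take $d=\epsilon=1$ and a smooth strictly concave loss with maximizer $1/\sqrt2$ and $J(1)<J(0)$. With $\mu_t=1$ and $\alpha_t=1/T$, the momentum of MI-FGSM stays positive. Hence $x_T=1$, and the gain is negative for every $T$.
- For small $T$, equal step-size parameters do not give equal budgets. Since $v_0=0$, the first step of AdaMI before clipping is about $(1-\beta)^{-1/2}$ times that of MI-FGSM.

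## V. The Optimal Adaptive Matrix

The sign function moves every coordinate outward at full speed. If a coordinate later turns out to have gone the wrong way, it is far from its optimal value. Algorithm 1 moves outward more slowly and reserves full speed for reversals.

> **Algorithm 1: Frank–Wolfe with prescribed step lengths**
>
> **Input:** $\epsilon$ and step lengths $0<\alpha_t\le\epsilon$.
>
> **Initialize:** $x_0=0$, $r_0=0$.
>
> **For** $t=0,\dots,T-1$:
> 1. Set $w_t^{(i)}=\epsilon\,\mathrm{sign}(\partial_iJ(x_t))$, or $w_t^{(i)}=x_t^{(i)}$ if $\partial_iJ(x_t)=0$.
> 2. Set $\theta_t=\alpha_t/(\epsilon(1+r_t))$.
> 3. Set $x_{t+1}=x_t+\theta_t(w_t-x_t)$ and $r_{t+1}=r_t+\theta_t(1-r_t)$.
>
> **Return:** $x_T$.

This is the update $x_{t+1}=x_t+\alpha_tM_t\nabla J(x_t)$ with a diagonal matrix. Where $\partial_iJ(x_t)\ne0$, its entries are

$$(M_t)_{ii}=\frac{\epsilon-x_t^{(i)}\,\mathrm{sign}(\partial_iJ(x_t))}{\epsilon(1+r_t)\,|\partial_iJ(x_t)|}.$$

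Scaling by the distance to the approaching bound also appears in the method of Coleman and Li [17].

**Theorem 3.** *If $\sum_{t<T}\alpha_t=\tau\epsilon$, then on every loss Algorithm 1 satisfies $\|x_{t+1}-x_t\|_\infty\le\alpha_t$, $\|x_t\|_\infty\le r_t\epsilon\le\epsilon$, and*

$$R(x_T)\ge\rho(\tau)-\frac{L}{2\Delta}\sum_{t<T}\alpha_t^2 .$$

Theorem 3 follows from the standard Frank–Wolfe inequality. Our main result is that its leading term cannot be improved.

**Theorem 4.** *(a) Let $\tau>0$, $0<\sigma<1/2$ and*

$$d\ge(1+A^2)\,\sigma^{-3}\ln\frac{n+2}{\sigma}.$$

*For every attack with budget $\tau$ and access $(\sigma,n,A)$, there is a $C^\infty$ loss such that*

$$\mathbb E\,R(\hat x)\le\rho(\tau)+C_\tau\sqrt\sigma .$$

*The loss satisfies $\epsilon G\le2\Delta$ and $\epsilon^2L\le C_\tau\sigma^{-3/2}\Delta$.*

*(b) Let $d\ge150528$. For every deterministic attack with budget $1$ and access $(10^{-7},0,0)$, there is a $C^\infty$ loss on which every iterate has gain below $0.547$.*

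**Corollary 1.** *For all $\tau>0$, $\ \rho_{\rm sgn}(\tau)<\rho(\tau)\le\rho_{\rm sgn}(1.19\,\tau)$.*

| Budget $\tau$ | 0.5 | 1 | 1.5 | 2.5 | 5 |
|---|---|---|---|---|---|
| PGD and AdaMI, $\rho_{\rm sgn}$ | 0.333 | 0.500 | 0.611 | 0.764 | 0.932 |
| Best possible, $\rho$ | 0.344 | 0.536 | 0.660 | 0.809 | 0.949 |

We add four remarks.

- The hard loss forces the mean coordinate to reach about $r\epsilon$ before the gain reaches $r$. Small hidden groups of coordinates have their optimum at $-\epsilon$, and they are revealed one at a time. Each is then at least about $(1+r)\epsilon$ from its optimum. This limits the growth of the gain to $(1-r)/(1+r)$ per unit of budget, which is the equation defining $\rho$.
- The bound on $L$ in Theorem 4(a) does not depend on $T$ or $d$. The error term of Theorem 3 therefore vanishes on the same losses as the steps shrink.
- Algorithm 1 needs neither $T$ nor $\tau$ in advance. With small steps $r_T\to\rho(\tau)$, so its distortion is asymptotically at most $\rho(\tau)\epsilon$. On a linear loss, no smaller distortion achieves the gain $\rho(\tau)$.
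- These are statements about the loss being optimized. They do not bound transferability, and Definition 1 does not cover queries at arbitrarily transformed inputs.

## VI. Conclusion

For smooth concave losses in high dimension, we have found the exact worst-case trade-off between the distance traveled by a local attack and the loss increase it secures. With small steps, damped momentum and negligible $\delta$, the matrix of AdaMI guarantees the same as the sign function. A better diagonal matrix exists, and no other local rule improves on it. At the standard budget it raises the guarantee from $0.5$ to $0.536\ldots$. The exact trade-off in a fixed dimension remains open.

## Appendix

By rescaling we take $\epsilon=1$. Put $E_t=J(x^*)-J(x_t)$ and $D(\ell)=1+\min\{\ell,1\}$. Direct integration gives

$$\exp\Big(-\int_0^\tau\frac{d\ell}{D(\ell)}\Big)=1-\rho_{\rm sgn}(\tau).\tag{1}$$

### A. Analysis of PGD and Algorithm 1

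*Proof of Theorem 1(a).* Let $\ell_t=\sum_{j<t}\alpha_j$, so that $\|x^*-x_t\|_\infty\le D(\ell_t)$. The PGD step maximizes $\langle\nabla J(x_t),\cdot\rangle$ over the points of $Q$ within distance $\alpha_t$ of $x_t$. One such point is $x_t+\frac{\alpha_t}{D(\ell_t)}(x^*-x_t)$. By concavity,

$$\langle\nabla J(x_t),x_{t+1}-x_t\rangle\ge\frac{\alpha_t}{D(\ell_t)}E_t.\tag{2}$$

Smoothness gives $E_{t+1}\le(1-\alpha_t/D(\ell_t))E_t+L\alpha_t^2/2$. Since $D$ is nondecreasing, (1) gives $\prod_t(1-\alpha_t/D(\ell_t))\le1-\rho_{\rm sgn}(\tau)$. Unrolling the recursion proves the claim. ∎

*Proof of Theorem 3.* We have $0<\theta_t\le1$, and induction gives $\|x_t\|_\infty\le r_t\le1$. Hence $\|x_{t+1}-x_t\|_\infty\le\theta_t(1+r_t)=\alpha_t$.

The point $w_t$ maximizes $\langle\nabla J(x_t),\cdot\rangle$ over $Q$, so $E_{t+1}\le(1-\theta_t)E_t+L\alpha_t^2/2$. Since $\prod_t(1-\theta_t)=1-r_T$, it suffices to show $r_T\ge\rho(\tau)$. This is clear if $r_T=1$. Otherwise, convexity of $\Lambda$ gives

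$$\Lambda(r_{t+1})-\Lambda(r_t)\ge\frac{1+r_t}{1-r_t}\,\theta_t(1-r_t)=\alpha_t,$$

and summing yields $\Lambda(r_T)\ge\tau$. ∎

*Proof of Corollary 1.* Let $\Lambda_{\rm sgn}$ be the inverse of $\rho_{\rm sgn}$. The ratio $\Lambda_{\rm sgn}'/\Lambda'$ equals $1/(1-r^2)$ for $r\le1/2$ and $2/(1+r)$ for $r\ge1/2$. It exceeds $1$ on $(0,1)$, which gives the strict inequality.

On $(0,1/2]$ this ratio increases, hence so does $\Lambda_{\rm sgn}/\Lambda$. Its value at $1/2$ is $1/(2\ln2-1/2)<1.13$. For $\gamma=1-r\le1/2$,

$$1.19\Lambda(r)-\Lambda_{\rm sgn}(r)=1.19\gamma-0.38\ln\gamma-2.19+2\ln2 .$$

The right side is smallest at $\gamma=0.38/1.19$, where it exceeds $0.009$. ∎

### B. The Lower Bound for All Attacks

We use a maximum of affine pieces that are discovered one at a time, as in [11], [18], and smooth it locally in the spirit of [13]. Those arguments charge one query for each piece. Here the pieces are chosen so that each discovery costs a prescribed distance.

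Let $\zeta_1,\zeta_2,\dots$ be independent, with a fixed $C^\infty$ density supported in $[-1,1]$. For affine functions $f_1,\dots,f_p$ with $\|\nabla f_i\|_1\le1$, define

$$S_\sigma[f_1,\dots,f_p](x)=\mathbb E\max_i\big(f_i(x)+\sigma\zeta_i\big).$$

**Lemma 1.** *This function is convex, $C^\infty$, and within $\sigma$ of $\max_if_i$. Its gradient is a convex combination of the $\nabla f_i$ and is $O(p/\sigma)$-Lipschitz from $l_\infty$ to $l_1$. Pieces lying more than $2\sigma$ below the maximum at $x$ have weight zero in the gradient at $x$, and deleting them does not change the value there.*

*Proof.* The function is a smooth convolution of the maximum, composed with an affine map. The weight of $\nabla f_i$ is the probability that index $i$ attains the perturbed maximum. Moving $x$ by $h$ in $l_\infty$ amounts to shifting each $\zeta_i$ by at most $h/\sigma$. This changes their joint law by $O(ph/\sigma)$ in total variation. The remaining claims follow from $|\zeta_i|\le1$. ∎

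*Proof of Theorem 4(a).* Constants in $O(\cdot)$ depend only on $\tau$. We may assume that $\sigma$ is small in terms of $\tau$. Otherwise a linear loss and the bound $R\le1$ suffice.

**Step 1: the loss.** Let $\gamma=1-\rho(\tau)-K\sqrt\sigma$, where $K=K(\tau)$ is fixed in Step 4. We may assume $\gamma\ge(1-\rho(\tau))/2$. Put

$$a=\frac{\gamma}{2-\gamma},\qquad k=\lceil\sigma^{-1/2}\rceil,\qquad q=a^{1/k},\qquad a_s=q^s,$$

$$b=\Big\lceil C_0(1+A^2)\sigma^{-2}\ln\frac{n+2}\sigma\Big\rceil,$$

where $C_0$ is a large absolute constant. The hypothesis on $d$ gives $b/d=O(\sigma)$.

Let $B_0,\dots,B_{k+1}$ be independent uniformly random $b$-subsets of the coordinates. Write $m(x)$ for the mean of all coordinates, $m_s(x)$ for the mean over $B_s$, and $y(x)=1+m(x)$. The pieces are

$$\phi=1-m,\qquad\phi_s=a_s(1+m_s)\quad(0\le s\le k),\qquad\psi=\gamma-9\sigma+\frac{m_{k+1}-m}2 .$$

Set $J=-S_\sigma[\phi,\phi_0,\dots,\phi_k,\psi]$.

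At the origin the largest piece equals $1$. Consider the point equal to $-1$ on $\bigcup_sB_s$ and to $+1$ elsewhere. There every piece is at most $2(k+2)b/d$. Hence

$$|J(0)+1|\le\sigma,\qquad\Delta\ge1-O(\sqrt\sigma).\tag{3}$$

The stated bounds on $G$ and $L$ follow from Lemma 1.

**Step 2: truncated runs.** For $0\le s\le k+1$, let

$$F_s=\max\{\phi,\phi_0,\dots,\phi_{s-1}\},\qquad J_s=-S_\sigma[\phi,\phi_0,\dots,\phi_{s-1}].$$

*Run $s$* is the run of the attack on $J_s$, and the *true run* is its run on $J$. All runs use the same internal randomness and the same vectors $\xi_j$. Run $s$ is independent of $B_s,\dots,B_{k+1}$.

Let $\mathcal E$ be the event that the following two statements hold.

1. For $0\le s\le j\le k+1$, we have $|m_j-m|\le3\sigma$ at every iterate and at the output of run $s$.
2. All the numbers $|m(\xi_i)|$ and $|m_j(\xi_i)|$ are at most $\sigma$.

By the budget, the iterates and output of run $s$ lie within $\sigma$ of a set of at most $\tau/\sigma+2$ points of $Q$, determined by that run. At each such point, Hoeffding's inequality for sampling without replacement [19] gives

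$$\Pr(|m_j-m|>\sigma)\le2e^{-b\sigma^2/2}.$$

Also, $m_j-m$ is $2$-Lipschitz. Each inequality in statement 2 fails with probability at most $2e^{-b\sigma^2/(2(1+A^2))}$. A union bound gives $\Pr(\mathcal E)\ge1-\sigma$. Assume $\mathcal E$ from now on.

**Step 3: later pieces remain hidden.** On the true run, define

$$t_s=\min\{t:F_s(x_t)\le a_sy(x_t)+9\sigma\}\quad(0\le s\le k),$$

$$t_{k+1}=\min\{t:F_{k+1}(x_t)\le\gamma\},$$

with $\min\emptyset=\infty$. If $F_s(x)\le\gamma$, then $y(x)\ge2-\gamma$, and so $a_jy(x)\ge\gamma$ for all $j\le k$. It follows that

$$0=t_0\le t_1\le\dots\le t_{k+1},\qquad F_s(x_t)>\gamma\quad\text{for }t<t_s .$$

We claim that the true run and run $s$ have the same iterates up to and including time $t_s$. If $t_s=\infty$, they also have the same output.

Suppose that they agree up to a time $t<t_s$. Then $x_t$ is an iterate of run $s$, and $\mathcal E$ gives

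$$\phi_j(x_t)\le a_sy(x_t)+3\sigma<F_s(x_t)-6\sigma\quad(s\le j\le k),$$

$$\psi(x_t)\le\gamma-7.5\sigma<F_s(x_t)-6\sigma .$$

At any point observed from $x_t$, every piece is within $2\sigma$ of its value at $x_t$. The pieces missing from $J_s$ therefore lie more than $2\sigma$ below the maximum there. By Lemma 1, $J=J_s$ at all these points. Both runs make the same next decision, and the claim follows by induction.

**Step 4: the cost of discovering all pieces.** Suppose that $t_{k+1}<\infty$, and put $Y_s=y(x_{t_s})$. Then $Y_0=1$. Since $2-Y_s\le F_s(x_{t_s})\le a_sY_s+9\sigma$,

$$Y_s\ge\frac{2-9\sigma}{1+a_s}\qquad(0\le s\le k).\tag{4}$$

By Step 3, $x_{t_s}$ is an iterate of run $s$, so $1+m_s(x_{t_s})\ge Y_s-3\sigma$. The definition of $t_{s+1}$ gives

$$1+m_s(x_{t_{s+1}})\le qY_{s+1}+\frac{9\sigma}a\quad(s<k),\qquad1+m_k(x_{t_{k+1}})\le\frac\gamma a=2-\gamma .$$

The distance traveled between $t_s$ and $t_{s+1}$ is at least the decrease of $m_s$. Summing over $s=0,\dots,k$,

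$$\tau\ge\gamma-1+(1-q)\sum_{s=1}^kY_s-\frac{12(k+1)\sigma}a.\tag{5}$$

Since $1-q=q(a_{s-1}-a_s)/a_s$ and $1/(z(1+z))$ is decreasing,

$$(1-q)\sum_{s=1}^k\frac2{1+a_s}\ge q\int_a^1\frac{2\,dz}{z(1+z)}=2q\ln\frac1\gamma.\tag{6}$$

Moreover $1-q\le k^{-1}\ln(1/a)$, and $a$ is bounded below in terms of $\tau$. Combining (4)–(6) gives

$$\tau\ge\Lambda(1-\gamma)-C_1\sqrt\sigma,$$

where $C_1$ depends on $\tau$ but not on $K$. On the other hand, $\Lambda'\ge1$ gives $\Lambda(1-\gamma)\ge\tau+K\sqrt\sigma$. The choice $K=C_1+1$ is a contradiction.

**Step 5: the output.** Hence $t_{k+1}=\infty$, and $\hat x$ is the output of run $k+1$. By $\mathcal E$, $\psi(\hat x)\ge\gamma-11\sigma$, so $J(\hat x)\le-\gamma+12\sigma$. With (3), this gives $R(\hat x)\le\rho(\tau)+O(\sqrt\sigma)$ on $\mathcal E$.

Off $\mathcal E$ we use $R\le1$. The bound therefore holds in expectation over the sets $B_s$ and the randomness of the attack. Consequently it holds for some fixed choice of the sets. ∎

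*Proof of Theorem 4(b).* Take $\gamma=0.46$, $k=300$, $\sigma=10^{-7}$ and $\kappa=2(k+1)/d<0.004$. Define $a$, $q$, $F_s$ and $J_s$ as before, but with singletons $B_s=\{i_s\}$. The loss is $J=J_{k+1}$.

We choose the indices successively. Given $i_0,\dots,i_{s-1}$, put

$$y_s(x)=1+\max\{x^{(i)}:i\notin\{i_0,\dots,i_{s-1}\}\}.$$

Let $t_s$ be the first time in run $s$ with $F_s(x_t)\le a_sy_s(x_t)+9\sigma$. Let $i_s$ attain the maximum defining $y_s(x_{t_s})$, or be any unused index if $t_s=\infty$.

On $Q$ we have $\phi_j\le a_sy_s$ for all $j\ge s$. As in Step 3, the true run agrees with run $s$ up to time $t_s$. The times $t_s$ can thus be read off the true run. They are nondecreasing, because $F_s$ increases and $a_sy_s$ decreases with $s$. Also $y_s\ge1+m-\kappa\ge2-F_s-\kappa$.

Suppose that some iterate has $F_{k+1}(x_t)\le\gamma-\kappa$. Then $a_ky_k(x_t)\ge\gamma$, so $t_k\le t$. The numbers $Y_s=y_s(x_{t_s})=1+m_s(x_{t_s})$ satisfy $Y_0=1$ and $Y_s\ge(2-\kappa-9\sigma)/(1+a_s)$. The summation of Step 4 shows that the distance traveled is at least

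$$\gamma-1+(2-\kappa-9\sigma)\,q\ln\frac1\gamma-\frac{9k\sigma}a>-0.54+1.543-0.001>1 .$$

This exceeds the budget. Hence $F_{k+1}>\gamma-\kappa$ at every iterate, whereas $F_{k+1}(0)=1$ and $\min_QF_{k+1}\le\kappa$. Therefore

$$R(x_t)\le\frac{1-\gamma+\kappa+2\sigma}{1-\kappa-2\sigma}<0.547 .\qquad∎$$

### C. The Lower Bound for Sign-based Attacks

For these attacks, a small linear term is enough to send the hidden coordinates the wrong way at full speed.

**Lemma 2.** *Let $N\le d$ be sufficiently large in terms of $\tau$, and put $\eta=3\tau N^{-2}$. There is a $C^\infty$ loss with $N^{-2}\le\|\nabla J\|_1\le2$ and the following property. Let $x_0=0,x_1,\dots,x_T\in Q$ and $0=\ell_0\le\dots\le\ell_T\le\tau$ satisfy*

*(i) $\|x_t-x_{t'}\|_\infty\le\ell_t-\ell_{t'}+\eta$ for $t'\le t$;*

*(ii) $x_t^{(i)}\ge\min\{\ell_t,1\}-\eta$ whenever $\partial_iJ(x_j)\ge N^{-2}$ for all $j<t$.*

*Then $R\le\rho_{\rm sgn}(\tau)+C_\tau/N$ on the convex hull of the $x_t$.*

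*Proof.* Constants in $O(\cdot)$ depend only on $\tau$. Let

$$\Psi(\ell)=\ln D(\ell)+\int_0^\ell\frac{dz}{D(z)} .$$

By (1), $D(\ell)e^{-\Psi(\ell)}=1-\rho_{\rm sgn}(\ell)$. Put $k=N-3$, $h=(\Psi(\tau)+1)/k$, $q=1-h$ and $\sigma=N^{-2}$. Then $q^k$ is bounded below in terms of $\tau$. Using the coordinates $0,\dots,k+2$, define

$$\phi_s=q^s(1+x^{(s)})\quad(0\le s\le k),\qquad\psi=\gamma+\tfrac12\big(x^{(k+1)}-x^{(k+2)}\big),$$

$$J=N^{-2}\sum_{i=0}^{k+2}x^{(i)}-S_\sigma[\phi_0,\dots,\phi_k,\psi],$$

where $\gamma\in(0,1)$ is chosen below. We have $\|\nabla J\|_1\le2$ and $\partial_{k+2}J\ge N^{-2}$.

Write $D_t=D(\ell_t)$. Let $t_0=0$. For $1\le s\le k$, let $t_s$ be the first time with

$$\max_{j<s}\phi_j(x_t)\le q^s(D_t+\eta)+2\sigma ,$$

or $\infty$ if there is none. These times are nondecreasing. By (i), $\phi_s(x_t)\le q^s(D_t+\eta)$ at all times. For $t<t_s$, the piece $\phi_s$ thus has weight zero, and $\partial_sJ(x_t)=N^{-2}$. By (ii),

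$$1+x_t^{(s)}\ge D_t-\eta\qquad(t\le t_s).\tag{7}$$

If $t_{s+1}<\infty$, then $1+x^{(s)}_{t_{s+1}}\le qD_{t_{s+1}}+O(N^{-2})$. Together with (7) and (i), this gives

$$(\ell_{t_{s+1}}-\ell_{t_s})+(D_{t_{s+1}}-D_{t_s})\ge hD_{t_{s+1}}-O(N^{-2}).$$

Since $d\Psi=(d\ell+dD)/D$ and $D$ is nondecreasing, $\Psi$ increases by at least $h-O(N^{-2})$ between $\ell_{t_s}$ and $\ell_{t_{s+1}}$. Hence $\Psi(\ell_{t_s})\ge sh-O(1/N)$ whenever $t_s<\infty$. As $kh=\Psi(\tau)+1$, we get $t_k=\infty$.

For any $t$, choose $s$ with $t_s\le t<t_{s+1}$. By (7),

$$\phi_{s+1}(x_t)\ge q^{s+1}(D_t-\eta)\ge D_te^{-\Psi(\ell_t)}-O(1/N)\ge1-\rho_{\rm sgn}(\tau)-\frac{C_2}N.\tag{8}$$

The constant $C_2$ does not depend on $\gamma$. Set $\gamma=1-\rho_{\rm sgn}(\tau)-(C_2+1)/N$.

If $\psi$ has had weight zero at all times before $t$, then (i) and (ii) give $|\psi(x_t)-\gamma|\le\eta$. By (8), $\psi$ then has weight zero at time $t$ as well. By induction, $\psi\ge\gamma-\eta$ at all iterates, and hence on their convex hull. There $J\le-\gamma+O(1/N)$.

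Finally, $J(0)=-1+O(1/N)$. At the point with $x^{(k+2)}=1$ and all other coordinates equal to $-1$, we have $J\ge-O(1/N)$. Hence $R\le1-\gamma+O(1/N)$ on the convex hull. ∎

*Proof of Theorem 1(b).* For bounded $d$, enlarge $C_\tau$ and use $R\le1$. Otherwise apply Lemma 2 with $N=d$ and $\ell_t=\sum_{j<t}\alpha_j$. Condition (i) is immediate. A coordinate whose partial derivatives have all been positive has positive momentum at each step. It therefore equals $\min\{\ell_t,1\}$, which gives (ii). ∎

### D. Analysis of AdaMI

Let $\mu_\infty=\lim\mu_t$ and $\ell_t=\sum_{j<t}\alpha_j$. Define, element-wise,

$$z_t=\frac{g_{t+1}}{\sqrt{v_{t+1}+\delta}},\qquad H(x)=\frac{u(x)}{\sqrt{u(x)^2+(1-\mu_\infty)^2\delta}} .$$

Then $\|z_t\|_\infty\le(1-\beta)^{-1/2}$ and $\|H\|_\infty\le1$. Below, $o(1)$ refers to $\max_t\alpha_t\to0$ with the loss fixed.

**Lemma 3.** *For every $c>0$,*

$$\sum_{t<T:\ \|\nabla J(x_t)\|_1\ge c}\alpha_t\|z_t-H(x_t)\|_\infty=o(1).$$

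*Proof.* Since $\mu_\infty<1$, the sequences $g_t$ and $v_t$ are bounded independently of the step-sizes. Fix an integer $p$. The $2p$ iterates preceding $x_t$ are within $o(1)$ of $x_t$. Moreover, $u$ is uniformly continuous on $\{x\in Q:\|\nabla J(x)\|_1\ge c/2\}$.

Unrolling the momentum recursion for $p$ steps shows that $g_{j+1}$ is close to $u(x_t)/(1-\mu_\infty)$ for $t-p\le j\le t$. Unrolling the recursion for $v$ then shows that $v_{t+1}$ is close to the square of this vector. In both cases the error has three parts: one that tends to zero with $p$, one that tends to zero with $t$ for fixed $p$, and one that is $o(1)$ for fixed $p$.

Because $\delta>0$, the same holds for $z_t-H(x_t)$. Any fixed number of initial steps contributes $o(1)$ to the sum, and $\sum_t\alpha_t=\tau$. Letting $p\to\infty$ proves the lemma. ∎

*Proof of Theorem 2(a).* Let $c=(1-\rho_{\rm sgn}(\tau))\Delta$. If $E_t\ge c$, concavity gives $\|\nabla J(x_t)\|_1\ge c/2$, so Lemma 3 applies to these times.

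For each coordinate, $|u^{(i)}|(1-|H^{(i)}|)\le\sqrt\delta$. Clipping is $1$-Lipschitz in each coordinate. The linear progress $\langle\nabla J(x_t),x_{t+1}-x_t\rangle$ of AdaMI therefore falls short of that of a PGD step from $x_t$ by at most

$$\alpha_tG\big(d\sqrt\delta+\|z_t-H(x_t)\|_\infty\big).$$

Over the times with $E_t\ge c$, these deficits sum to at most $\tau Gd\sqrt\delta+o(1)$. The second-order terms sum to $o(1)$.

Suppose first that $E_t\ge c$ for all $t<T$. Lemma 3 gives $\|x^*-x_t\|_\infty\le D(\ell_t)+o(1)$ uniformly in $t$. The argument of (2) then yields $E_T\le c+\tau Gd\sqrt\delta+o(1)$.

Otherwise, let $t<T$ be the last time with $E_t<c$. Then $E_{t+1}\le c+o(1)$. The linear progress of a PGD step is nonnegative, so the remaining steps increase $E$ by at most $\tau Gd\sqrt\delta+o(1)$. The same bound on $E_T$ follows. Dividing by $\Delta$ proves the claim. ∎

*Proof of Theorem 2(b).* Let $N=\min\{d,\lfloor\delta^{-1/6}\rfloor\}$. If $N$ is bounded in terms of $\tau$, the claim follows from $R\le1$. Otherwise take the loss of Lemma 2. Its gradient is bounded away from zero, so Lemma 3 covers all steps. This gives condition (i) with error $o(1)$.

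If $\partial_iJ\ge N^{-2}$, then $u^{(i)}\ge N^{-2}/2$. Hence

$$H^{(i)}\ge1-\frac{\delta}{2(u^{(i)})^2}\ge1-2\delta N^4\ge1-2N^{-2}.$$

Condition (ii) therefore holds with error $2\tau N^{-2}+o(1)$, which is eventually below $\eta$. Lemma 2 completes the proof. ∎
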